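# Persistent Stragglers in Layer-Wise Federated Learning: A Sharp Stability Threshold and the Exact Unavoidable Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**—In layer-wise federated learning (FL), a device that misses the deadline uploads the last-layer gradients that backpropagation has already produced. The original convergence guarantee requires all devices to be equally likely to reach each layer. We determine what happens when they are not, and in particular when weak devices never reach the first layers. For strongly convex losses with condition number $\kappa$, layer-wise averaging converges on every instance if and only if $\big(\frac{\kappa-1}{\kappa+1}\big)^2e^{\mathsf C}<1$. Here $\mathsf C$ is the order-two Rényi capacity of the aggregation weights, viewed as a channel from layers to users. Otherwise it can diverge under every non-summable step-size sequence. We then compute the smallest bias that any algorithm can guarantee, with its exact constant, for every straggler distribution. It is attained by a new rule that aggregates layer-wise *innovations* of the gradients. Finally, we show that layer-wise averaging also fails on deep networks. For example, any limiting predictor of a deep linear network lies on the ridge-regression path of the fast users alone.

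## I. Introduction

Federated learning (FL) trains a shared model on data that stays on edge devices [1]. In synchronous FL, the slowest device determines the duration of a round. Low-latency systems therefore impose a deadline, and must decide what to do with the *stragglers* that miss it.

Lang, Cohen, and Shlezinger [2] observed that an interrupted backward pass through a deep neural network (DNN) still yields the gradients of its last layers. Their straggler-aware layer-wise FL (SALF) averages each layer over the users that reached it. They proved an $\mathcal O(1/t)$ rate when the depths reached are i.i.d. and uniform across users and rounds. Hardware limitations, however, persist between rounds. The discussion in [2] anticipates that fixed stragglers will cause an inevitable bias, and does not quantify it. This leaves open how much can be learned from a device that never reaches the first layers, and how its gradients should be used.

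Several works border on this question. The follow-up [3] counters the bias by matching batch sizes to device speeds. The schemes in [4], [5] confine weak devices to the last layers by design. Sun *et al.* [6] upper bound the error floor of layer-selective training by a sum of $\chi^2$-divergences, extending a phenomenon known for full-model averaging [7]. They assume uniformly bounded gradient dissimilarity, which in general fails even for least squares [8]. The recent analysis [9] assumes that the masked gradient is positively aligned with the true one. To our knowledge, neither a necessary condition for convergence nor a matching lower bound over all algorithms was known. The closest result of that kind concerns Byzantine users that send full gradients, where [8] finds a breakdown point and the order of the optimal error.

In this work we answer the question for strongly convex losses, and examine its consequences for DNNs.

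- **Stability.** We give a necessary and sufficient condition for the convergence of SALF under an arbitrary depth distribution (Theorem III.1). For example, if 90% of the users compute only the last layer, SALF can diverge once $\kappa\ge 6.75$.
- **Unavoidable bias.** Our main result is the exact minimax bias over all algorithms, together with an algorithm attaining it (Theorem III.2). It covers arbitrarily ill-conditioned losses, and identifies regimes in which partial gradients do and do not help.
- **Deep networks.** We prove that persistent stragglers break the balance between layers. In two classes of networks of arbitrary depth and width, all they can do is shrink the predictor of the fast users (Theorem IV.1).

We build on three known ideas. Regressing each block of a vector on the more frequently observed blocks is classical for monotone missing data [10]. Matching a linear rule to a hardest pair of instances is a principle of optimal recovery [11]. The balance between layers under ordinary gradient flow is due to [12].

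Section II presents the model. Section III gives the algorithm and its analysis, Section IV treats DNNs, and Section V concludes. Proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\|v\|_H^2=v^THv$. A superscript $l$ selects the block of layer $l$.

## II. System Model

We first recall layer-wise FL, and then describe the straggler model.

### A. Federated Learning

A server and $U$ users seek the minimizer $w_{\rm opt}$ of $F=\frac1U\sum_uF_u$. The model is $w=[w^1;\dots;w^L]$, with $w^l\in\mathbb R^{m_l}$.

In round $t$, user $u$ draws a fresh sample $i_t^u$ and backpropagates until the deadline. It reaches depth $d_t^u\in\{1,\dots,L+1\}$ and reports the blocks $l\ge d_t^u$ of $\nabla F_u(w_t;i_t^u)$. Let $\mathcal U_t^l=\{u:d_t^u\le l\}$ and $p_l=\mathbb P[\mathcal U_t^l=\emptyset]$. The SALF update of [2] can be written as

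$$
w^l_{t+1}=w^l_t-\eta_t\sum_u a_t^{u,l}\,\nabla^lF_u(w_t;i_t^u),\qquad
a_t^{u,l}=\frac{\mathbf 1\{u\in\mathcal U_t^l\}}{(1-p_l)\,|\mathcal U_t^l|},\tag{1}
$$

with $0/0=0$. The initial model $w_1$ is deterministic.

### B. System Heterogeneity

The vectors $(d_t^1,\dots,d_t^U)$ are i.i.d. in $t$ and independent of the samples. Their joint distribution is arbitrary, and may be deterministic. Define

$$
q_{u,l}=\mathbb P[d_t^u\le l],\qquad \mathcal S_l=\{u:q_{u,l}>0\},\qquad n_l=|\mathcal S_l|,\qquad n_0=0 .
$$

Then $\mathcal S_1\subseteq\dots\subseteq\mathcal S_L$. We assume $n_1\ge1$, and write $q$ for the smallest positive $q_{u,l}$. Users outside $\mathcal S_1$ are called *persistent stragglers*.

Let $\Pi$ be the set of arrays $\pi=(\pi_{u,l})$ in which each $\pi_{\cdot,l}$ is a probability vector supported on $\mathcal S_l$. The mean weights of SALF, $\pi^{\rm S}_{u,l}=\mathbb E[a_t^{u,l}]$, belong to $\Pi$.

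## III. Innovation-Based Layer-Wise FL

We present the algorithm in Subsection III-A, analyze it and SALF in Subsection III-B, and discuss the results in Subsection III-C.

### A. Algorithm

The server holds a positive definite matrix $H$ that approximates the curvature of the losses. It may be a multiple of the identity. Factor $H=CC^T$ with $C$ *upper* triangular, and call $C^{-1}g$ the *innovation* of a gradient $g$. Its $l$th block is a normalized residual of $g^l$, after subtracting the linear prediction of $g^l$ from the later layers under $H$.

This block depends only on $g^l,\dots,g^L$. Since backpropagation produces the layers from last to first, the server can compute it for every user that reached layer $l$.

> **Algorithm 1: Innovation-based layer-wise aggregation (ILA), round $t$**
>
> *Input:* weights $\pi\in\Pi$ and step size $\eta_t$.
>
> *Users:* backpropagate at $w_t$ until the deadline and upload the completed layers.
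>
> *Server:* for each $l$, compute
> $$G_t^l=\sum_{u\in\mathcal U_t^l}\frac{\pi_{u,l}}{q_{u,l}}\big(C^{-1}\nabla F_u(w_t;i_t^u)\big)^l .$$
> Set $w_{t+1}=w_t-\eta_tC^{-T}G_t$.

### B. Analysis

#### 1) Analysis Assumptions

Fix $H$, $\varepsilon\in[0,1)$, $\sigma\ge0$, and $\zeta=(\zeta_1,\dots,\zeta_L)$ with positive entries. An *instance* is a collection of differentiable losses and stochastic gradients satisfying the following.

*AS1.* For all $u,w,v$,
$$
\tfrac{1-\varepsilon}2\|v\|_H^2\le F_u(w+v)-F_u(w)-v^T\nabla F_u(w)\le\tfrac{1+\varepsilon}2\|v\|_H^2 .
$$

*AS2.* For every layer $l$, $\ \frac1U\sum_u\|(C^{-1}\nabla F_u(w_{\rm opt}))^l\|^2\le\zeta_l^2$.

*AS3.* The stochastic gradients are unbiased, and
$$
\mathbb E\|C^{-1}(\nabla F_u(w;i)-\nabla F_u(w))\|^2\le\sigma^2\big(1+\|w-w_{\rm opt}\|_H^2\big).
$$

The $\rho_c$-strongly convex and $\rho_s$-smooth losses of [2] are the *isotropic case*

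$$
H=\rho I,\qquad \rho=\frac{\rho_s+\rho_c}2,\qquad\varepsilon=\frac{\kappa-1}{\kappa+1},\qquad \kappa=\frac{\rho_s}{\rho_c}.\tag{2}
$$

A general $H$ allows $\varepsilon$ to be small for ill-conditioned losses of similar curvature.

AS2 concerns the optimum only. To interpret it, let $\varepsilon=0$, and let each user fine-tune $w_{\rm opt}$ by unfreezing layers from last to first. The smallest valid $\zeta_l^2/2$ is the average further decrease in loss from unfreezing layer $l$. These decreases add up to the heterogeneity gap $\Gamma$ used in [2].

#### 2) The Weights as a Channel

For $\pi\in\Pi$ and a unit vector $z\in\mathbb R^L$, define

$$
N(\pi,z)=\sum_u\Big(\sum_l\pi_{u,l}^2z_l^2\Big)^{1/2},\quad N(\pi)=\max_{\|z\|=1}N(\pi,z),\quad
\chi_l(\pi)=\Big(U\sum_u\pi_{u,l}^2-1\Big)^{1/2}.
$$

View $\pi$ as a channel with input $l$ and output $u$. Then $2\ln N(\pi,z)$ is Sibson's order-two information for the input law $(z_l^2)$, and $\mathsf C=2\ln N(\pi)$ is the order-two Rényi capacity [13]. By the triangle inequality $N(\pi,z)\ge1$, and $N(\pi)=1$ exactly when all layers use the same weights. The number $\chi_l^2$ is the $\chi^2$-divergence of $\pi_{\cdot,l}$ from the uniform distribution.

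Set

$$
R(\pi)=\max_{\|z\|=1}\ \frac{\sum_l|z_l|\,\zeta_l\,\chi_l(\pi)}{1-\varepsilon N(\pi,z)}\quad\text{if }\varepsilon N(\pi)<1,\tag{3}
$$

and $R(\pi)=\infty$ otherwise.

**Lemma 1 (Limit point).** *If $\varepsilon N(\pi)<1$, the expected ILA update vanishes at a unique point $w_\pi$, and $\|w_\pi-w_{\rm opt}\|_H\le R(\pi)$.*

**Lemma 2 (Rate).** *Let $\alpha=1-\varepsilon N(\pi)>0$. There is a $K\ge1$, depending only on $U,q,\sigma,\zeta$ and $R(\pi)$, such that ILA with $\gamma=2K/\alpha^2$ and $\eta_t=\frac2{\alpha(t+\gamma)}$ satisfies*

$$
\mathbb E\|w_t-w_\pi\|_H^2\le\frac{\max\{2\gamma,\ (\gamma+1)\|w_1-w_\pi\|_H^2\}}{t+\gamma}.
$$

*For $\pi=\pi^{\rm S}$, this also holds when the coefficients $\pi_{u,l}/q_{u,l}$ are replaced by $a_t^{u,l}$.*

*Proof:* Both lemmas are proved in Appendix A. ∎

For deterministic depths, $\pi^{\rm S}_{\cdot,l}$ is uniform on $\mathcal S_l$. The capacity then has a closed form.

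**Lemma 3 (Capacity of nested sets).** *If $\pi_{\cdot,l}$ is uniform on $\mathcal S_l$ for every $l$, then*

$$
N(\pi)^2=\Lambda\triangleq\sum_{l=1}^L\frac{n_l-n_{l-1}}{n_l+n_{l-1}} .
$$

*Proof:* Put $s_j^2=\sum_{l\ge j}z_l^2/n_l^2$ with $s_j\geq 0$. Then
$$N(\pi,z)=\sum_j(n_j-n_{j-1})s_j,\qquad \sum_j(n_j^2-n_{j-1}^2)s_j^2=\|z\|^2=1 .$$
Cauchy–Schwarz gives $N(\pi,z)^2\le\Lambda$, with equality when $s_j\propto1/(n_j+n_{j-1})$. This sequence is nonincreasing, so it is realized by $z_l^2=n_l^2(s_l^2-s_{l+1}^2)$, where $s_{L+1}=0$. ∎

#### 3) Stability Threshold

We say that SALF *can diverge* if, for every $w_1$ and every $\zeta$, there is a noiseless quadratic instance on which $\|\mathbb E w_t\|\to\infty$ for all deterministic positive step sizes with $\sum_t\eta_t=\infty$.

**Theorem III.1.** *In the isotropic case (2), the following hold for every depth distribution.*

1. *If $\frac{\kappa-1}{\kappa+1}N(\pi^{\rm S})<1$, then SALF with the step sizes of Lemma 2 divided by $\rho$ satisfies $\mathbb E\|w_t-w_{\pi^{\rm S}}\|^2=\mathcal O(1/t)$ on every instance.*
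2. *If $\frac{\kappa-1}{\kappa+1}N(\pi^{\rm S})\ge1$, then SALF can diverge.*

*Outside the isotropic case, small $\varepsilon$ does not ensure stability:*

3. *Consider two scalar layers. Let a fraction $\varphi\in(0,1)$ of the users always compute only layer 2, and let the others compute both. For every $\varepsilon\in(0,1)$ there is an $H$ for which SALF can diverge.*

*Proof:* See Appendix B. ∎

With i.i.d. depths, symmetry gives $\pi^{\rm S}_{u,l}=1/U$. Then $N=1$ and $R=0$, which recovers the rate of [2]. Whenever the mean weights differ between layers, divergence occurs for all $\kappa\ge(N+1)/(N-1)$.

For example, suppose the users are spread evenly over the depths, as they are on average in [2], but each keeps its depth. Then $\Lambda=\sum_{l\le L}\frac1{2l-1}$, and for $L=19$ the critical condition number is about $4.5$.

#### 4) Minimax Bias

We now allow any algorithm. It may be randomized, know all the parameters, send different points to different users, and use unlimited memory and computation. Its only access to the losses is through the gradient blocks that the users can compute.

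**Theorem III.2.** *For every depth distribution and all $H,\varepsilon,\zeta,\sigma$,*

$$
\inf_{\rm algorithms}\ \sup_{\rm instances}\ \limsup_{t\to\infty}\big(\mathbb E\|w_t-w_{\rm opt}\|_H^2\big)^{1/2}=R^\star\triangleq\min_{\pi\in\Pi}R(\pi).\tag{4}
$$

*More precisely:*

1. *ILA with a minimizing $\pi$ has root-mean-square error at most $R^\star+\mathcal O(t^{-1/2})$ on every instance.*
2. *There are two noiseless quadratic instances whose optima are at $H$-distance at least $2R^\star$, and on which all computable gradient blocks agree at every point.*
3. *Even if the algorithm also obtains $J$ adaptively chosen loss values $F_u(w)$, its worst-case mean-square error is at least $(R^\star)^2(1-J/\min_lm_l)$.*

*Proof:* See Appendix C. ∎

By AS1, the minimax excess loss lies between $\frac{1-\varepsilon}2(R^\star)^2$ and $\frac{1+\varepsilon}2(R^\star)^2$. The proof shows that the sublevel sets of $R$ are convex, so optimal weights can be found by bisection over convex problems in at most $UL$ variables.

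For comparison, let $\varphi=1-n_1/U$ be the fraction of persistent stragglers. Dropping them, and weighting $\mathcal S_1$ uniformly in every layer, gives

$$
R_{\rm drop}=\frac{\|\zeta\|}{1-\varepsilon}\sqrt{\frac\varphi{1-\varphi}} .
$$

**Corollary III.3.** *Suppose $\varphi>0$.*

1. *Let $R_0^2=\sum_l\zeta_l^2(U/n_l-1)$. If $\varepsilon\sqrt\Lambda<1$, then*
$$\frac{R_0}{1-\varepsilon}\le R^\star\le\frac{R_0}{1-\varepsilon\sqrt\Lambda}.$$
2. *Let $L=2$ and $n_2=U$. If $\varphi<2(1-\varepsilon^2)$, then $R^\star\le c(\varphi,\varepsilon)\,\zeta_1$, whatever $\zeta_2$ is. If $\varphi>2(1-\varepsilon^2)$, then however small $\zeta_1$ is,*
$$R^\star\ge\frac{\varphi-2(1-\varepsilon^2)}{(1-\varepsilon)\sqrt{\varphi(1-\varphi)}}\ \zeta_2 .$$
3. *If $\|(\zeta_2,\dots,\zeta_L)\|\le\frac{\varepsilon\varphi}{1-\varepsilon+\varepsilon\varphi}\|\zeta\|$, then $R^\star=R_{\rm drop}$.*

*Proof:* See Appendix D. ∎

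### C. Discussion

The value of a persistent straggler depends on how similar the users' curvatures are. For small $\varepsilon$, each layer pays only for its own heterogeneity and its own missing users. When the heterogeneity lies mainly in layers that everyone reaches, ILA improves on dropping by an unbounded factor. In this same regime SALF can diverge, by Theorem III.1(3). For $\varepsilon$ close to one, dropping is exactly minimax optimal.

Between these regimes lies a breakdown point. In the isotropic two-layer case it is $\varphi=8\kappa/(\kappa+1)^2$, which by Lemma 3 is also where SALF loses stability. Beyond it, no algorithm can remove the effect of last-layer heterogeneity, although every user reports that layer.

ILA leaves the users' computation unchanged. The server, however, needs $H$, $\varepsilon$, $\zeta$ and the $q_{u,l}$, and a dense $H$ is costly for large models. Theorem III.2 is exact for the limiting error; we do not claim that the transient term is optimal. Finally, a device that may resume its backward pass over several rounds eventually reaches every layer, and is outside the scope of the lower bound.

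## IV. Deep Networks

DNN losses do not satisfy AS1, so we study SALF on them directly. The study is analytical and involves no simulations.

### A. Setup

Consider a scalar-output network of any depth $L\geq2$ and any widths,
$$f(x)=W^L\psi(W^{L-1}\cdots\psi(W^1x)).$$
The activation $\psi$ is the identity or the ReLU, with any fixed $\psi'(0)\in[0,1]$ in the latter case. The network is trained by (1) on the loss $\frac12(f(x)-y)^2$, where $\|x\|\le1$ and $|y|\le1$.

Let $\tau_T=\sum_{t\le T}\eta_t$ and $B_t=\max\{1,\max_l\|W_1^l\|_F^2\}+\tau_{t-1}/q$. We require

$$
\tau_T\to\infty,\qquad \eta_tB_t^{2L}\le q/8\ \text{ for all }t,\qquad\sum_t\eta_t^2B_t^{2L}<\infty .\tag{5}
$$

The schedule $\eta_t=c/(t+\gamma)$ used in [2] satisfies (5) for large $\gamma$, because $\tau_t\le c\ln(t+\gamma)$ when $\gamma\ge1$.

Let $f_t$ be the predictor in round $t$, and let $\bar f_T=\tau_T^{-1}\sum_{t\le T}\eta_tf_t$. Write $\mathbb E^l$ for expectation under the mixture of the users' data with weights $\pi^{\rm S}_{\cdot,l}$, and put $y^l(x)=\mathbb E^l[y\mid x]$. The mixture for $l=1$ is the one obtained by discarding all partial gradients. It contains no data from persistent stragglers.

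### B. Results

**Theorem IV.1.** *Under (5), the following hold almost surely.*

1. ***Linear networks.*** *Write $f_t(x)=\beta_t^Tx$ and $\bar f_T(x)=\bar\beta_T^Tx$. Suppose $\Sigma=\mathbb E^1[xx^T]\succ0$, and let $\theta=\Sigma^{-1}\mathbb E^1[xy]$. For every eigenvector $e$ of $\Sigma$, all limit points of $e^T\bar\beta_T$ lie between $0$ and $e^T\theta$. If $\beta_t$ converges, its limit is $(\Sigma+\lambda I)^{-1}\Sigma\theta$ for some $\lambda\in[0,\infty]$.*
2. ***ReLU networks on one-hot inputs.*** *Suppose the inputs are standard basis vectors, so that $W^1$ is an embedding table. For every $x$ of positive probability under $\mathbb E^1$, all limit points of $\bar f_T(x)$ lie between $0$ and $y^1(x)$.*
3. ***ReLU networks on general inputs.*** *Suppose the users share an input distribution, with $L^2$ inner product $\langle\cdot,\cdot\rangle$. Let $\bar y$ be the regression function of the pooled data, and suppose $\Delta=y^l-y^k\ne0$ for some layers $l,k$. Then either the weights are unbounded, or*
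$$\liminf_{T\to\infty}\|\bar f_T-\bar y\|_{L^2}\ge\frac{|\langle\bar y,\Delta\rangle|}{\|\Delta\|_{L^2}} .$$

*Proof:* See Appendix E. ∎

In part 1, the persistent stragglers can influence the limit through a single scalar, however many they are and whatever data they hold. If $\Sigma\propto I$, a nonzero limit classifies every input exactly as $\theta$ does. In part 2, they cannot reverse the sign of the limiting prediction on any input seen by the fast users.

The bound in part 3 does not shrink with $\Delta$. Suppose the persistent stragglers contribute to the last layer, and their labels are $1+\delta$ times those of the other users. For every $\delta>0$, bounded weights force an error at least that of the zero predictor.

In the linear case, this failure can be due entirely to the aggregation rule. As long as $W^{L-1}\cdots W^1$ has full column rank, the last-layer gradient determines the gradient with respect to $\beta$, and hence the gradients of all layers.

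## V. Conclusions

We characterized layer-wise FL when the devices are not interchangeable. For strongly convex losses, a Rényi capacity decides whether layer-wise averaging is stable. The bias that no algorithm can avoid equals (4), and weighted aggregation of innovations attains it. On deep networks, layer-wise averaging can reduce persistent stragglers to a regularizer. An efficient counterpart of innovation aggregation for nonlinear DNNs remains open.

## Appendix

We use three elementary facts.

**(F1) Whitening.** In the variable $C^Tw$, gradients become innovations and the $H$-norm becomes the Euclidean norm. Both $C$ and $C^{-1}$ are upper triangular. Hence the blocks $l\ge d$ of a gradient and those of its innovation determine each other. We may therefore take $H=I$ in Appendices A, C and D.

**(F2)** If $H=I$, the map $w\mapsto w-\nabla F_u(w)$ is $\varepsilon$-Lipschitz. Indeed, $F_u-\frac{1-\varepsilon}2\|\cdot\|^2$ is convex and $2\varepsilon$-smooth. Its gradient increment $b$ over a displacement $v$ therefore satisfies $\|b\|^2\le2\varepsilon\,b^Tv$ [14, Thm. 2.1.5]. This is equivalent to $\|\varepsilon v-b\|\le\varepsilon\|v\|$.

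**(F3)** For any $v\ne0$ and $e$, there is a symmetric $E$ with $Ev=e$ and $\|E\|=\|e\|/\|v\|$. Take a multiple of the reflection exchanging the directions of $v$ and $e$, or a multiple of $I$ if they are parallel.

Let $D_u$ be the block-diagonal matrix that multiplies layer $l$ by $\pi_{u,l}$. Then $\sum_uD_u=I$.

### A. Proof of Lemmas 1 and 2

The expected update direction is $M(w)=\sum_uD_u\nabla F_u(w)$. Let $b$ be a unit vector and put $z_l=\|b^l\|$. For any vectors $e_u$,

$$
b^T\sum_uD_ue_u\le\sum_u\|D_ub\|\,\|e_u\|\le N(\pi,z)\max_u\|e_u\| .\tag{A.1}
$$

By (A.1) and (F2), the map $w-M(w)=\sum_uD_u(w-\nabla F_u(w))$ is $\varepsilon N(\pi)$-Lipschitz. It is thus a contraction. So $M$ has a unique zero $w_\pi$, and

$$
(w-w_\pi)^TM(w)\ge\alpha\|w-w_\pi\|^2 .\tag{A.2}
$$

Let $v=w_\pi-w_{\rm opt}$, which we may assume is nonzero, and let $g_u=\nabla F_u(w_{\rm opt})$. By (F2), $\nabla F_u(w_\pi)=g_u+v-e_u$ with $\|e_u\|\le\varepsilon\|v\|$. The equation $M(w_\pi)=0$ becomes $v=\sum_uD_u(e_u-g_u)$.

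Since $\sum_ug_u=0$, Cauchy–Schwarz and AS2 give

$$
\Big\|\sum_u\pi_{u,l}g_u^l\Big\|=\Big\|\sum_u\big(\pi_{u,l}-\tfrac1U\big)g_u^l\Big\|\le\chi_l(\pi)\zeta_l .
$$

Taking the inner product with $b=v/\|v\|$ yields
$$\|v\|\le\varepsilon\|v\|N(\pi,z)+\sum_lz_l\zeta_l\chi_l(\pi).$$
Hence $\|v\|\le R(\pi)$, which proves Lemma 1.

For both choices of coefficients in Lemma 2, the coefficients of a layer are nonnegative, have means $\pi_{u,l}$, and sum to at most $1/q$. For (1), the last property follows from $1-p_l\ge q$. Thus $\mathbb E[G_t\mid w_t]=M(w_t)$, and by Cauchy–Schwarz,

$$
\mathbb E\big[\|G_t\|^2\mid w_t\big]\le\frac1q\sum_u\mathbb E\big[\|\nabla F_u(w_t;i_t^u)\|^2\mid w_t\big]\le K\big(1+\|w_t-w_\pi\|^2\big).
$$

The last step defines $K$. It uses AS3, Lemma 1, and $\|\nabla F_u(w)\|\le\sqrt U\|\zeta\|+2\|w-w_{\rm opt}\|$.

Let $\delta_t=\mathbb E\|w_t-w_\pi\|^2$ and $s=t+\gamma>2$. By (A.2) and $K\eta_t\le\alpha$,

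$$
\delta_{t+1}\le(1-2\alpha\eta_t+K\eta_t^2)\delta_t+K\eta_t^2\le\Big(1-\frac2s\Big)\delta_t+\frac{2\gamma}{s^2}.
$$

Put $\nu=\max\{2\gamma,(\gamma+1)\delta_1\}$. If $\delta_t\le\nu/s$, then $\delta_{t+1}\le\nu(s-1)/s^2\le\nu/(s+1)$. Lemma 2 follows by induction. ∎

### B. Proof of Theorem III.1

Take $\pi=\pi^{\rm S}$. When $H=\rho I$, SALF with step size $\eta_t$ is the variant in Lemma 2 with step size $\rho\eta_t$. This proves part 1.

For part 2 it suffices to use one coordinate of each layer, giving every other coordinate $w_j$ the separate loss $\rho w_j^2/2$. So we work in $\mathbb R^L$ for both remaining parts.

*A criterion for divergence.* Suppose the matrices $H_u$ are Hessians allowed by AS1, and that $A=\sum_uD_uH_u$ has a real eigenvalue $-\lambda\le0$. We show that SALF can diverge.

Choose $y\ne0$ with $y^TA=-\lambda y^T$ and $y^Tw_1\ge0$. The vectors $h_u=D_uy-y/U$ sum to zero. They are not all zero, since otherwise $y^TAy=\frac1U\sum_uy^TH_uy>0$. Define

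$$F_u(w)=\tfrac12w^TH_uw-c\,h_u^Tw .$$

Then $w_{\rm opt}=0$, and AS2 holds for small enough $c>0$. Let
$$b=c\sum_uy^TD_uh_u=c\sum_u\|h_u\|^2>0.$$
Taking expectations in (1) gives

$$
y^T\mathbb Ew_{t+1}=(1+\lambda\eta_t)\,y^T\mathbb Ew_t+b\,\eta_t .
$$

By induction, $y^T\mathbb Ew_{t+1}\ge b\sum_{s\le t}\eta_s\to\infty$.

*Part 2.* Let $z$ attain $N=N(\pi)$, so that $N=\sum_u\|D_uz\|$. Put $b_u=D_uz/\|D_uz\|$, or $b_u=0$ if $D_uz=0$. The vector $\sum_uD_ub_u$ has inner product $N$ with $z$, and has norm at most $N$ by (A.1). It therefore equals $Nz$.

By (F3), choose symmetric $E_u$ with $E_uz=b_u$ and $\|E_u\|\le1$. The Hessians $H_u=\rho(I-\varepsilon E_u)$ satisfy AS1, and $Az=\rho(1-\varepsilon N)z$. The criterion applies.

*Part 3.* Take $0<s<\varphi\varepsilon$ and $r=\sqrt{1-s^2}$, and let $H=\left(\begin{smallmatrix}1&r\\r&1\end{smallmatrix}\right)$. Give the fast users the Hessian $H$, and the stragglers the Hessian $H+\varepsilon s\,\mathrm{diag}(1,-1)$. The eigenvalues of $H^{-1}\mathrm{diag}(1,-1)$ are $\pm1/s$, so AS1 holds. Moreover,

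$$
A=\begin{pmatrix}1&r\\r&1-\varphi\varepsilon s\end{pmatrix},\qquad\det A=s(s-\varphi\varepsilon)<0 .
$$

Hence $A$ has a negative eigenvalue, and the criterion applies. ∎

### C. Proof of Theorem III.2

Let $R^\star=\inf_\pi R(\pi)$. If $n_1=U$, uniform weights give $R^\star=0$, and the theorem follows from Lemmas 1 and 2. Assume $n_1<U$. Then $\chi_1(\pi)^2\ge U/n_1-1>0$ on $\Pi$, so $0<R^\star\le R_{\rm drop}<\infty$.

*Step 1: A convex–concave form.* For $r>0$, define

$$
Q(\pi,r)=\max_{\|z\|=1}\Big[\sum_l|z_l|\zeta_l\chi_l(\pi)+\varepsilon rN(\pi,z)\Big].
$$

Let $\mathcal T$ be the set of arrays $s=(s_{u,l})\ge0$ with $\sum_ls_{u,l}\le1$ for every $u$. By Cauchy–Schwarz,
$$N(\pi,z)=\max_{s\in\mathcal T}\sum_{u,l}\pi_{u,l}|z_l|\sqrt{s_{u,l}}.$$
Maximizing over $z$ first, we obtain

$$
Q(\pi,r)^2=\max_{s\in\mathcal T}\sum_lV_l(\pi,s)^2,\qquad V_l(\pi,s)=\zeta_l\chi_l(\pi)+\varepsilon r\sum_u\pi_{u,l}\sqrt{s_{u,l}} .\tag{C.1}
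$$

In the same way, $N(\pi)^2=\max_s\sum_l(\sum_u\pi_{u,l}\sqrt{s_{u,l}})^2$. Therefore
$$Q(\pi,r)^2\ge\zeta_1^2\chi_1(\pi)^2+\varepsilon^2r^2N(\pi)^2,$$
and $Q(\pi,r)\le r$ forces $\varepsilon N(\pi)<1$. Comparing with (3),

$$
R(\pi)\le r\iff Q(\pi,r)\le r .\tag{C.2}
$$

On $\Pi$ we have $\chi_l(\pi)=\sqrt U\,\|\pi_{\cdot,l}-\frac1U\mathbf 1\|$. So $Q$ is continuous, and convex in $\pi$. The sublevel sets of $R$ are thus compact and convex, and $R^\star$ is attained. Part 1 follows from Lemmas 1 and 2.

*Step 2: Exchanging minimum and maximum.* By (C.2), $Q(\pi,r)>r$ for all $\pi$ and all $0<r<R^\star$. By continuity, $Q(\pi,R^\star)\ge R^\star$ for all $\pi$. From now on fix $r=R^\star$.

The function $\sum_lV_l^2$ is convex in $\pi$, since each $V_l$ is nonnegative and convex. It is concave in $s$, since it expands into a nonnegative combination of $1$, $\sqrt{s_{u,l}}$ and $\sqrt{s_{u,l}s_{u',l}}$. For a continuous convex–concave function on a product of compact convex sets, min–max equals max–min [15]. Hence there is an $s\in\mathcal T$ with $\min_\pi\sum_lV_l(\pi,s)^2\ge r^2$.

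Each $V_l$ depends on $\pi$ only through $\pi_{\cdot,l}$. Therefore the vector $v\in\mathbb R^L$ defined by
$$v_l=\min_\pi V_l(\pi,s)\geq0$$
satisfies $\|v\|\ge r$. Put $c_{u,l}=\varepsilon r\sqrt{s_{u,l}}$.

*Step 3: Gradients at the optimum.* We claim that for each $l$ there are numbers $g_{1,l},\dots,g_{U,l}$ with

$$
\sum_ug_{u,l}=0,\qquad\frac1U\sum_ug_{u,l}^2\le\zeta_l^2,\tag{C.3}
$$

and with $|g_{u,l}-v_l|\le c_{u,l}$ for all $u\in\mathcal S_l$.

Restrict the vectors satisfying (C.3) to $\mathcal S_l$, and add the box $\prod_{u\in\mathcal S_l}[-c_{u,l},c_{u,l}]$. The result is a compact convex set. If the claim fails, $v_l\mathbf 1$ lies outside it. Strict separation then gives $a\in\mathbb R^{\mathcal S_l}$ with

$$
v_l\sum_ua_u>\zeta_l\Big(U\|a\|^2-\big(\textstyle\sum_ua_u\big)^2\Big)^{1/2}+\sum_u|a_u|c_{u,l},
$$

where the right side is the support function of the set.

The right side is nonnegative, so $\sum_ua_u>0$. Rescale so that $\sum_ua_u=1$. Let $a'$ be the positive part of $a$, normalized to sum to one. Then $0\le a'_u\le|a_u|$, so replacing $a$ by $a'$ does not increase the right side. The choice $\pi_{\cdot,l}=a'$ therefore gives $V_l(\pi,s)<v_l$, a contradiction. This proves the claim.

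Define $g_u=(g_{u,l})_l\in\mathbb R^L$, and define $e_u\in\mathbb R^L$ by $e_{u,l}=(g_{u,l}-v_l)\mathbf 1\{u\in\mathcal S_l\}$. Since $\sum_lc_{u,l}^2\le\varepsilon^2r^2$,

$$
\|e_u\|\le\varepsilon\|v\|\quad\text{for all }u .\tag{C.4}
$$

*Step 4: Indistinguishable instances.* This step uses only $v\ne0$, (C.3) and (C.4), and yields the lower bound $\|v\|$.

By (F3), choose symmetric $E_u$ with $E_uv=e_u$ and $\|E_u\|\le\varepsilon$. Put $H_u=I+E_u$ and $b_u=g_u-H_uv$. Then $b_{u,l}=0$ whenever $u\in\mathcal S_l$.

Let $n=\min_lm_l$. Arrange the first $n$ coordinates of the layers as the rows of $X\in\mathbb R^{L\times n}$, and let $w'$ collect the other coordinates. For a unit vector $\xi\in\mathbb R^n$, set

$$
F_u^\xi(w)=\tfrac12\mathrm{tr}(X^TH_uX)+b_u^TX\xi+\tfrac12\|w'\|^2 .
$$

These losses satisfy AS1, and their gradient in $X$ is $H_uX+b_u\xi^T$. At $X=v\xi^T$ this gradient equals $g_u\xi^T$. By (C.3), the optimum is $(X,w')=(v\xi^T,0)$, and AS2 holds.

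If $u\in\mathcal S_l$, row $l$ of the gradient does not depend on $\xi$. The instances $\pm\xi$ therefore produce identical reports, while their optima are $2\|v\|\ge2R^\star$ apart. This is part 2.

Any algorithm's output has the same law on these two instances. By the parallelogram identity, its two mean-square errors average to at least $\|v\|^2$ at every time. So the limit superior is at least $\|v\|^2$ on one of them. Together with part 1, this proves (4).

*Step 5: Loss values.* Let $J<n$, draw $\xi$ uniformly from the sphere, and condition on the depths and the algorithm's randomness. Gradient reports reveal nothing about $\xi$. Each loss value reveals one adaptively chosen linear measurement of $\xi$. By orthonormalizing, and granting extra measurements if needed, we may assume there are exactly $J$ measurements along orthonormal directions.

By rotation invariance and induction on $j$, given the first $j$ answers, the unmeasured component of $\xi$ is uniform on a sphere in the $(n-j)$-dimensional orthogonal complement. The next measurement multiplies its expected squared norm by $1-\frac1{n-j}$.

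After $J$ measurements, this component has conditional mean zero and expected squared norm $1-J/n$. The Bayes error in estimating $v\xi^T$ is thus at least $\|v\|^2(1-J/n)$, which proves part 3. ∎

### D. Proof of Corollary III.3

*Part 1.* Every $\pi\in\Pi$ has $\chi_l^2\ge U/n_l-1$ and $N(\pi,z)\ge1$. Substituting into (3) gives the lower bound. Uniform weights on each $\mathcal S_l$ have $\chi_l^2=U/n_l-1$, and Lemma 3 gives the upper bound.

*Part 2.* Here $\Lambda=2/(2-\varphi)$ and $R_0^2=\zeta_1^2\varphi/(1-\varphi)$, so the first claim follows from part 1.

For the second, let $a$ be the total weight that $\pi_{\cdot,2}$ gives to the persistent stragglers. By the triangle inequality,
$$N(\pi,z)\ge\sqrt{z_1^2+(1-a)^2z_2^2}+a|z_2| .$$
At $z_2^2=\frac1{2(2-a)}$, the right side equals $\sqrt{2/(2-a)}$. So $R(\pi)<\infty$ requires $a<2(1-\varepsilon^2)$. Also, by Cauchy–Schwarz,
$$\chi_2^2\ge\frac{(1-a)^2}{1-\varphi}+\frac{a^2}\varphi-1=\frac{(\varphi-a)^2}{\varphi(1-\varphi)} .$$
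Taking $z=(0,1)$ in (3) gives the claim.

*Part 3.* Let $v=R_{\rm drop}\,\zeta/\|\zeta\|$. Put $g_u=(1-\varepsilon)v$ for $u\in\mathcal S_1$, and $g_u=-\frac{1-\varphi}\varphi(1-\varepsilon)v$ otherwise. Then (C.3) holds with equality.

For $u\in\mathcal S_1$ we have $e_u=-\varepsilon v$. For the other users, the hypothesis gives
$$\|e_u\|\le\frac{1-\varepsilon+\varepsilon\varphi}\varphi\,\|(v_2,\dots,v_L)\|\le\varepsilon\|v\| .$$
So (C.4) holds. Step 4 of Appendix C and (4) yield $R^\star\ge\|v\|=R_{\rm drop}$. The reverse inequality holds by the definition of $R^\star$. ∎

### E. Proof of Theorem IV.1

Write (1) as $W^l_{t+1}=W_t^l-\eta_tG_t^l$. Since $\psi(s)=\psi'(s)s$ for all $s$, the gradients computed by backpropagation satisfy

$$
\mathrm{tr}\big((W^l)^T\nabla^lf(x)\big)=f(x)\qquad\text{for every }l .\tag{E.1}
$$

*A bound on the weights.* We show by induction that $\|W_t^l\|_F^2\le B_t$ for all $l$. If this holds at time $t$, then $|f_t(x)-y|\le2B_t^{L/2}$ and $\|\nabla^lf_t(x)\|_F\le B_t^{(L-1)/2}$. As $\sum_ua_t^{u,l}\le1/q$, we get
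$$\|G_t^l\|_F\le2B_t^{L-1/2}/q.$$
Using (E.1), the inequality $(y-f)f\le1/4$, and (5),

$$
\|W^l_{t+1}\|_F^2\le B_t+\frac{\eta_t}{2q}+\frac{4\eta_t^2B_t^{2L}}{q^2}\le B_t+\frac{\eta_t}q=B_{t+1}.
$$

*A balance identity.* Define $Z_t^l=\mathbb E^l\big[(y-f_t(x))(W_t^l)^T\nabla^lf_t(x)\big]$. This is the conditional mean of $-(W_t^l)^TG_t^l$ given the past.

We have $\|(W_t^l)^TG_t^l\|_F\le2B_t^L/q$. By (5), the martingale $\sum_t\eta_t\big((W_t^l)^TG_t^l+Z_t^l\big)$ is bounded in $L^2$, so it converges almost surely. Also by (5), $\sum_t\eta_t^2\|G_t^l\|_F^2<\infty$. Expanding the update therefore gives, almost surely,

$$
0\preceq(W^l_{T+1})^TW^l_{T+1}=\sum_{t\le T}\eta_t\big(Z_t^l+(Z_t^l)^T\big)+\mathcal O(1).\tag{E.2}
$$

We also need a scalar observation. Suppose $\sum_{t\le T}\eta_ts_t(c-s_t)$ is bounded below, and let $\bar s_T=\tau_T^{-1}\sum_{t\le T}\eta_ts_t$. By Jensen's inequality, $\bar s_T(c-\bar s_T)\ge-\mathcal O(1/\tau_T)$. Hence $\bar s_T$ is bounded, and its limit points lie between $0$ and $c$.

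*Part 1.* For a linear network, $Z_t^1=\beta_tb_t^T$ with $b_t=\Sigma(\theta-\beta_t)$. Evaluate the quadratic form (E.2) at an eigenvector $e$ of $\Sigma$. The observation, with $s_t=e^T\beta_t$ and $c=e^T\theta$, gives the first claim.

If $\beta_t\to\beta$, divide (E.2) by $\tau_T$ and take the limit. This gives $\beta b^T+b\beta^T\succeq0$ with $b=\Sigma(\theta-\beta)$. Equivalently, $(h^T\beta)(h^Tb)\ge0$ for all $h$. So either $\beta=0$, which is the case $\lambda=\infty$, or $b=\lambda\beta$ for some $\lambda\ge0$. In the latter case $\beta=(\Sigma+\lambda I)^{-1}\Sigma\theta$.

*Part 2.* If $x$ is the $i$th basis vector, only column $i$ of $\nabla^1f(x)$ can be nonzero. By (E.1), the $i$th diagonal entry of $Z_t^1$ equals $f_t(x)\big(y^1(x)-f_t(x)\big)$ times the probability of $x$ under $\mathbb E^1$. Apply the observation to the $i$th diagonal entry of (E.2).

*Part 3.* With a shared input distribution, (E.1) gives $\mathrm{tr}\,Z_t^l=\langle y^l-f_t,f_t\rangle$. Subtracting the traces of (E.2) for layers $l$ and $k$,

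$$
\|W^l_{T+1}\|_F^2-\|W^k_{T+1}\|_F^2=2\tau_T\langle\bar f_T,\Delta\rangle+\mathcal O(1).
$$

If the weights are bounded, then $\langle\bar f_T,\Delta\rangle\to0$. The claim follows from $|\langle\bar y-\bar f_T,\Delta\rangle|\le\|\bar y-\bar f_T\|_{L^2}\|\Delta\|_{L^2}$. ∎
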